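# Minimax Regret with $\tilde O(dM)$ Messages for Asynchronous Federated Linear Bandits in Adaptive Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $d$-dimensional contextual linear bandits played for $T$ rounds by $M$ agents that contact a central server asynchronously. The active agent and its decision set may depend on all past actions and rewards. For this problem, He, Wang, Min and Gu (2022) obtained regret $O(d\sqrt T\log T+dM\log T)$ with $O(dM^2\log T)$ messages and policy switches. We give a randomized algorithm, `FedLinProbe`, that improves all three bounds. Its regret is $O(d\sqrt{T\log T})$ for every $M$, which is the minimax rate up to an absolute constant. It sends $\tilde O(dM)$ messages and makes $O(dM\log T)$ policy switches. We also prove that, for long horizons, this regret requires $\Omega(dM\log T/\log d)$ switches, and as many messages when $M\gtrsim d\log d$.

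## 1 Introduction

In a federated contextual linear bandit, many agents face one unknown linear reward function and pool their observations through a server (Wang et al., 2020; Li and Wang, 2022). The aim is to match the regret of a single learner that sees all the data, while sending few messages and seldom changing policies. He et al. (2022) introduced the fully asynchronous version, in which agents become active in an arbitrary order and the server speaks only to an agent that has contacted it. Their algorithm `FedLinUCB` has regret $\tilde O(d\sqrt T+dM)$ and uses $\tilde O(dM^2)$ messages and switches. They proved a lower bound of $\tilde\Omega(M)$ messages and left the gap open.

The factor $M^2$ comes from selection bias. An adaptive environment can stop activating an agent whose recent rewards were unlucky, so that these rewards never reach the server. It can do this to all $M$ agents, and the resulting errors add up rather than cancel. `FedLinUCB` controls them by keeping each agent's unsent data very small.

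We instead let the server *estimate* the unsent data. Each agent sends a few short reports, called probes, at secret random points of its data stream. The server corrects its estimate with these probes and adds Gaussian noise, so that later actions reveal little about where the probes were placed. The published models are then close to the ridge estimate computed from all data, including data that was never uploaded. A randomized policy turns this accuracy into the exact minimax regret rate.

**Main contributions.**

- **Regret.** `FedLinProbe` has regret $O(d\sqrt{T\log T})$. Compared with `FedLinUCB`, the leading term is smaller by $\sqrt{\log T}$ and the additive term $dM\log T$ is gone. No algorithm does better by more than a constant factor, even with unlimited communication.
- **Communication and switching.** The same algorithm uses $\tilde O(dM)$ messages and $O(dM\log T)$ switches. This holds against environments that know the true parameter and react to every past action and reward. Only the message bound needs the probes to be hidden from the environment.
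- **Lower bounds.** We show that the switching cost is optimal up to a factor $O(\log d)$ for every $M$, and that the number of messages is optimal up to logarithmic factors when $M\gtrsim d\log d$. Hence the best common bound on the two costs, which is what He et al. bound by $\tilde O(dM^2)$, is $\tilde\Theta(dM)$.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf I$ for the identity matrix, $\|x\|_A^2=x^\top Ax$, and $|Q|$ for the length of an interval $Q$. Logarithms are natural unless marked. The symbols $O$, $\Omega$ and $\gtrsim$ hide absolute constants, and a tilde also hides logarithmic factors.

## 2 Related Work

**Federated contextual linear bandits.** Wang et al. (2020) treated the synchronous problem, and Amani et al. (2023) found its communication cost for stochastic contexts. Li and Wang (2022) gave an event-triggered algorithm with server-initiated downloads, under a regularity condition on the contexts. The closest work is He et al. (2022), whose model and upload-then-download exchange we use. Extensions to finite action sets (Fan et al., 2023) and to linear MDPs (Min et al., 2023) keep the factor $dM^2$. Min et al. also prove an $\Omega(dM)$ lower bound for linear MDPs. Yang et al. (2026) use matrix sketching to reduce computation and message size.

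**Minimax regret and rare switching.** Determinant doubling is due to Abbasi-Yadkori et al. (2011). The regret lower bound $\Omega(d\sqrt{T\log T})$ is due to Li et al. (2019). For one agent that updates in every round, this rate follows from the log-determinant barrier policy of Foster et al. (2020), which builds on Foster and Rakhlin (2020). Our policy is theirs with a quadratic bonus added. Ruan et al. (2021) proved that one agent needs $\Omega(d\log T/\log(d\log T))$ switches. Our lower bounds adapt the multiscale instances of Li et al. and Ruan et al. to many agents.

**Robust distributed tracking.** Huang et al. (2012) used random reporting times to track a distributed count. Hassidim et al. (2020) proposed protecting an algorithm's coins by differential privacy, and Xiong et al. (2023) applied this idea to count tracking with one secret threshold per block. Woodruff and Zhou (2021) used dyadic decompositions in robust streaming. Our probes carry these ideas over to vector-valued sums of regression residuals. Their analysis combines the posterior argument of Jung et al. (2020) with the composition of Gaussian mechanisms (Bun and Steinke, 2016).

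| Setting | Algorithm | Regret | Communication | Switching |
|---|---|---|---|---|
| Single-agent | Abbasi-Yadkori et al. (2011) | $d\sqrt T\log T$ | N/A | $d\log T$ |
| Single-agent | Foster et al. (2020) | $d\sqrt{T\log T}$ | N/A | $T$ |
| Asynchronous | He et al. (2022) | $d\sqrt T\log T+dM\log T$ | $dM^2\log T$ | $dM^2\log T$ |
| Asynchronous | `FedLinProbe` (Theorem 5.1) | $d\sqrt{T\log T}$ | $dM\log^6(dMT)$ | $dM\log T$ |
| Asynchronous | Lower bound (Theorem 5.3) | $d\sqrt{T\log T}$ | $dM\log T/\log d$ | $dM\log T/\log d$ |

*Table 1: Orders of the bounds for normalized instances. The cost lower bounds apply to algorithms with minimax regret, and the one for communication assumes $M\gtrsim d\log d$.*

## 3 Preliminaries

**Federated contextual linear bandits.** In round $t\in[T]$ the environment activates an agent $m_t\in[M]$ and shows it a nonempty compact set $D_t\subset\mathbb R^d$. The agent plays $x_t\in D_t$ and observes $r_t=\langle x_t,\theta^*\rangle+\eta_t$. The history is $\mathcal H_t=(m_i,D_i,x_i,r_i)_{i\le t}$.

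**Assumption 3.1.** We have $\|\theta^*\|_2\le S$, and $\|x\|_2\le L$ for all $x\in D_t$. The pair $(m_t,D_t)$ is drawn from a law that is an arbitrary function of $\mathcal H_{t-1}$. The noise $\eta_t$ is drawn from a centered $R$-sub-Gaussian law that is an arbitrary function of $(\mathcal H_{t-1},m_t,D_t,x_t)$. These functions may depend on $\theta^*$ and on the description of the algorithm.

This is the assumption of He et al. (2022), spelled out for randomized algorithms. The environment is the usual adaptive adversary: it sees all actions and rewards, but not the algorithm's coins or network traffic. Against a deterministic algorithm such as `FedLinUCB`, it can reconstruct the traffic from the history. Appendix A.2 treats environments that observe the traffic directly.

**Learning objective.** Performance is measured by
$$\mathrm{Regret}(T)=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_{x\in D_t}\langle x-x_t,\theta^*\rangle .$$

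**Communication model.** Agents exchange messages only with the server, and messages arrive without delay. Every exchange is started by an agent and involves no other agent. The communication complexity is the total number of uploads and downloads. Our agents communicate only in their own rounds, either before or after acting. Appendix A.2 gives a version that communicates only after acting.

**Switching cost.** Each agent holds a policy, which maps every decision set to a distribution on that set, and samples its actions from this policy. The switching cost is the number of policy changes, summed over the agents.

## 4 The Proposed Algorithm

Fix $\delta\in(0,1)$ and define
$$\Lambda=1+\log\Big(1+\frac{TS^2L^2}{dR^2}\Big),\quad \ell=\log\frac{12}{\delta},\quad \Gamma=d\Lambda+\ell,\quad \iota=\Lambda+\ell+\log(dMT).$$
Replacing $(r,x,\theta^*)$ by $(r/R,\,Sx/R,\,\theta^*/S)$ divides the regret by $R$ and turns $L$ into $SL/R$. We therefore take $R=S=1$ in the algorithm and its analysis. The parameters are
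$$\gamma=\sqrt{\frac{dT}{\Gamma}},\quad \sigma=\frac1{\sqrt\iota},\quad \kappa=\frac1{400\iota^4},\quad \alpha=\frac\kappa M,\quad J=\max\Big\{0,\Big\lfloor\log_2\frac Md\Big\rfloor\Big\},\quad h_j=\alpha2^{-j}.$$
They satisfy $\iota,\Gamma\ge3$, $d\le\Gamma\le d\iota$, $J\le2\iota$, and
$$M\alpha\le\kappa,\qquad M^2h_J\le2d\kappa,\qquad 2^J\le M/d\ \text{ whenever }J\ge1.\tag{4.1}$$

The server publishes a sequence of models $(\Sigma_k,\theta_k)$, and each agent holds the last one it downloaded. A *batch* is the set of rounds that an agent plays between two consecutive synchronizations.

| Notation | Meaning |
|---|---|
| $\Sigma^{\rm ser},b^{\rm ser}$ | statistics uploaded to the server |
| $\Sigma_k,\theta_k$ | $k$-th published model |
| $w_t,\ s_m$ | leverage of round $t$, and its sum over agent $m$'s current batch |
| $q_t,\ c_m$ | charge of round $t$, and its sum over agent $m$'s current batch |
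| $U_m$ | current probe of agent $m$ |

*Table 2: Notation for Algorithm 1.*

**The policy.** Given a model $(\Sigma,\theta)$ and a set $D$, we define $\pi_{\Sigma,\theta}(D)$ as follows. If $\max_{x\in D}\|x\|^2_{\Sigma^{-1}}>1/\ell$, it is the point mass at a maximizer, and the round is *exploratory*. Otherwise the round is *regular*, and $\pi_{\Sigma,\theta}(D)$ maximizes the concave function
$$p\ \mapsto\ \mathbb E_{x\sim p}\big[\langle\theta,x\rangle+\gamma\|x\|^2_{\Sigma^{-1}}\big]+\frac1\gamma\log\det\Big(\frac\Sigma T+\mathbb E_{x\sim p}[xx^\top]\Big)\tag{4.2}$$
over distributions on $D$. A maximizer exists by compactness. Ties are broken by a fixed measurable rule.

**Algorithm 1** (`FedLinProbe`)

1. Set $k=0$, $\Sigma^{\rm ser}=\Sigma_0=\mathbf I$ and $b^{\rm ser}=\theta_0=0$. Every agent holds $(\Sigma_0,\theta_0)$ and an empty batch, with $s_m=c_m=0$ and $U_m=0$.
2. For $t=1,\dots,T$, agent $m=m_t$ runs Lines 3–7, where $(\Sigma,\theta)$ is the model it currently holds.
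3. Compute $p_t=\pi_{\Sigma,\theta}(D_t)$ and $q_t=d/T+\mathbb E_{x\sim p_t}\min\{1,\|x\|^2_{\Sigma^{-1}}\}$.
4. If $c_m+q_t\ge\alpha$, call Sync$(m)$ and recompute $p_t$ and $q_t$.
5. Play $x_t\sim p_t$, observe $r_t$, and add $(\bar x_t,\bar r_t)=(x_t,r_t)/\max\{1,\|x_t\|_{\Sigma^{-1}}\}$ to the batch.
6. Set $w_t=\|\bar x_t\|^2_{\Sigma^{-1}}$, $s_m\leftarrow s_m+w_t$ and $c_m\leftarrow c_m+q_t$.
7. If $s_m\ge\alpha$, call Sync$(m)$. Otherwise compute $U_m$ by (4.4) and upload it if it has changed. The server stores it and does not reply.

**Procedure** Sync$(m)$

- (a) The agent uploads the batch sums $\sum\bar x_t\bar x_t^\top$ and $\sum\bar r_t\bar x_t$, which the server adds to $\Sigma^{\rm ser}$ and $b^{\rm ser}$. The batch is emptied, and $s_m$, $c_m$ and $U_m$ are reset to zero.
- (b) If $\det\Sigma^{\rm ser}\ge2\det\Sigma_k$, the server increases $k$ by one, draws $g_k\sim N(0,\mathbf I)$, and sets
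$$\Sigma_k=\Sigma^{\rm ser},\qquad Y_k=\Sigma_k^{-1/2}\sum_{m'}U_{m'}+\sigma g_k,\qquad \theta_k=\Sigma_k^{-1}b^{\rm ser}+\Sigma_k^{-1/2}Y_k .$$
- (c) The agent downloads $(\Sigma_k,\theta_k)$.

**The probes.** Let agent $m$ hold $(\Sigma,\theta)$. The rounds of its batch tile $[0,s_m)$ in order, with round $t$ occupying an interval $Q_t$ of length $w_t$. For an interval $Q$, put $f_t(Q)=|Q\cap Q_t|/w_t$, read as zero if $w_t=0$, and
$$Z_m(Q)=\sum_{t\text{ in the batch}}f_t(Q)\,\big(\bar r_t-\langle\theta,\bar x_t\rangle\big)\,\bar x_t.\tag{4.3}$$
This is additive in $Q$, and $Z_m([0,s_m))$ is the sum of residuals that the server is missing.

A *level-$j$ interval* is an interval $[ih_j,(i+1)h_j)\subseteq[0,\alpha)$ with $i$ an integer. For $s_m<\alpha$ and $j\in[J]$, let $i_{m,j}=\lfloor s_m/(2h_j)\rfloor$. Let $Q_{m,j}=[2i_{m,j}h_j,(2i_{m,j}+1)h_j)$ if this interval lies in $[0,s_m)$, and let $Q_{m,j}=\emptyset$ otherwise. By the binary expansion of $s_m/\alpha$, the set $[0,s_m)$ is the disjoint union of $Q_{m,1},\dots,Q_{m,J}$ and an initial part of one level-$J$ interval.

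Let $\xi_{m,j}$ be $Z_m(Q_{m,j})$, scaled down if necessary so that $\|\xi_{m,j}\|_{\Sigma^{-1}}\le4\sqrt{\iota h_j}$. In the first round $a$ of the batch, the agent draws independent secrets $\chi_{a,j}$, uniform on $\{0,\dots,2^{j-1}-1\}$. Its probe is
$$U_m=\sum_{j=1}^J2^{j-1}\,\mathbb 1\{\chi_{a,j}=i_{m,j}\}\,\xi_{m,j}.\tag{4.4}$$
The $j$-th term is constant while $s_m\in[(2\chi_{a,j}+1)h_j,(2\chi_{a,j}+2)h_j)$ and is zero at all other times. A batch therefore causes at most $2J$ probe messages, each a single vector.

## 5 Theoretical Results

Our main theorem bounds the regret and both costs of Algorithm 1.

**Theorem 5.1.** Under Assumption 3.1, the switching cost of Algorithm 1 is always at most $2dM\Lambda$. With probability at least $1-\delta$,
$$\mathrm{Regret}(T)=O\Big(R\sqrt{dT(d\Lambda+\ell)}+SL\,d\Lambda\ell\Big),$$
and the communication complexity is at most $52(J+1)\Gamma/\alpha=O(dM\iota^6)$.

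**Remark 5.2.** Take $R=S=L=1$ and $\delta=1/T$ with $T\ge2$. The regret is then $O(d\sqrt{T\log T})$ whatever the value of $M$, and we obtain the entries of Table 1. The bounds also hold in expectation, since a round has regret at most $2$ and causes at most $4$ messages. In contrast, the regret bound of He et al. (2022) is $\tilde O(d\sqrt T)$ only when $T$ is at least about $M^2$.

The next theorem, proved in Appendix C, shows how little room is left. Part (a) is the rate found by Li et al. (2019), included here in our normalization.

**Theorem 5.3.** There is an absolute constant $c>0$ such that the following holds for $d\ge2$, $\nu\ge3$, $T\ge(dM\nu)^{10}$ and every algorithm. All instances below have $R=S=L=1$, Gaussian noise, and a sequence $(m_t,D_t)$ fixed in advance.

- (a) On some instance the expected regret is at least $cd\sqrt{T\log T}$.
- (b) Suppose the expected regret is at most $c\sqrt{\nu dT\log T/\log\nu}$ on every instance. Then on some instance the expected switching cost is at least $c\,dM\log T/\log\nu$. If $M\ge\nu$, the same conclusion holds for the communication complexity.

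**Remark 5.4.** For an algorithm with regret $Ad\sqrt{T\log T}$, where $A\ge1$, part (b) applies with $\nu=\Theta(A^2d\log(Ad))$. It gives $\Omega(dM\log T/\log(Ad))$ switches, and as many messages if $M\ge\nu$. For algorithms that change policy only at downloads, such as `FedLinUCB` and `FedLinProbe`, the switching bound implies the message bound for every $M$.

## 6 Overview of the Proof

For a fixed data stream, $U_m$ is an unbiased estimate of $\sum_j\xi_{m,j}$. The difficulty is that the stream is not fixed. Probes affect the models, models affect the actions, and the environment reacts to the actions. We show that each secret stays almost uniform even given the entire interaction, and that this suffices to make every published model accurate. The lemmas of this section are proved in Appendix B.

Let $K$ be the final value of $k$. Let $\tau_k$ be the number of rounds played before model $k$ is published, with $\tau_0=0$ and $\tau_{K+1}=T$. *Epoch* $k$ is the possibly empty set of rounds $(\tau_k,\tau_{k+1}]$, and $k(t)$ is the epoch of round $t$. Round $t$ is *fresh* if it is played with model $k(t)$, and *stale* otherwise.

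Let $\mathcal G_t$ be generated by everything that precedes the draw of $x_t$, and let $\mathcal F_t$ also include $x_t$. The index $k(t)$ and the type of round $t$ are $\mathcal G_t$-measurable. The rescaled noise $\bar\eta_t=\bar r_t-\langle\theta^*,\bar x_t\rangle$ is $1$-sub-Gaussian given $\mathcal F_t$. Finally, put
$$V_t=\mathbf I+\sum_{i\le t}\bar x_i\bar x_i^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{i\le t}\bar r_i\bar x_i .$$
The AM–GM inequality gives $\log\det V_T\le d\Lambda$.

### 6.1 Analysis for communication complexity and switching cost

**Lemma 6.1** (Covariance comparison). In every run:

- (i) $K\le2d\Lambda$.
- (ii) $\Sigma_k\preceq V_{\tau_k}$ for all $k$, and $V_t\preceq4\Sigma_{k(t)}$ for all $t$.
- (iii) $\sum_{t\text{ fresh}}w_t\le4d\Lambda$.
- (iv) $\sum_{t\text{ stale}}q_t\le d/\iota$, and there are at most $T/\iota$ stale rounds.
- (v) There are at most $4d\Lambda\ell$ exploratory rounds.

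*Proof of Theorem 5.1: communication complexity and switching cost.* An agent changes policy only when it receives a new model. This happens at most $MK\le2dM\Lambda$ times in total.

We have $q_t=d/T+\mathbb E[w_t\mid\mathcal G_t]$ and $w_t\in[0,1]$. Apply Lemma D.2 to $w_t\mathbb 1\{t\text{ fresh}\}$ and use (iii) and (iv). With probability at least $1-e^{-\ell}$,
$$\sum_tq_t\le(8d\Lambda+2\ell)+d+d/\iota\le10\Gamma.\tag{6.1}$$

There are three kinds of synchronization.

- At most $MK$ deliver a new model.
- Suppose one at Line 4 delivers no new model. Then $q_t$ is unchanged, so the charges of the closed batch and of round $t$ sum to at least $\alpha$. Each round is counted at most twice in this way, so there are at most $20\Gamma/\alpha$ of these.
- Suppose one at Line 7 delivers no new model. Then the closed batch consists of fresh rounds and has leverage at least $\alpha$. By (iii), there are at most $4\Gamma/\alpha$ of these.

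Hence there are at most $25\Gamma/\alpha$ synchronizations and at most $25\Gamma/\alpha+M\le26\Gamma/\alpha$ batches. A synchronization costs two messages and a batch costs at most $2J$ more. The total is at most $52(J+1)\Gamma/\alpha$. ∎

### 6.2 Analysis for regret upper bound

**Total information.** No participant can compute $\hat\theta_t$, and we use it only as a reference. Its cumulative prediction error is small even when it is frozen during each epoch.

**Lemma 6.2** (Global concentration). With probability at least $1-4e^{-\ell}$, we have $\|\hat\theta_t-\theta^*\|_{V_t}\le2\sqrt\Gamma$ for all $0\le t\le T$, and
$$\sum_{t\text{ regular}}\mathbb E_{x\sim p_t}\big\langle\hat\theta_{\tau_{k(t)}}-\theta^*,x\big\rangle^2=O(\Gamma).$$

**Per-agent information.** The noise in a short piece of a batch obeys a bound with no factor $\sqrt d$.

**Lemma 6.3** (Local concentration). With probability at least $1-2MTe^{-\iota}$, the following holds at all times, for every batch and every level-$j$ interval $Q$ with $0\le j\le J$. If the batch is played with matrix $\Sigma$, then
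$$\Big\|\sum_{t\text{ in the batch so far}}f_t(Q)\,\bar\eta_t\bar x_t\Big\|_{\Sigma^{-1}}\le3\sqrt{\iota h_j}.$$

**Hidden information.** We may regard all secrets $\chi_{a,j}$, for $a\in[T]$ and $j\in[J]$, and all $g_k$ as drawn in advance. Define the transcript $\Pi=(\mathcal H_T,Y_1,\dots,Y_K)$, and for $0\le i<2^{j-1}$ let
$$\rho_{a,j,i}=2^{j-1}\,\mathbb P(\chi_{a,j}=i\mid\Pi),\qquad \mu_j^2=8d\iota^3\alpha2^j.$$

**Lemma 6.4** (The secrets stay nearly uniform). With probability at least $1-2MTe^{-\iota}$, we have $|\rho_{a,j,i}-1|\le4\mu_j\sqrt\iota$ for all $a,j,i$.

These three lemmas lead to the central estimate.

**Lemma 6.5** (Accuracy of the published models). With probability at least $1-10e^{-\ell}$, the conclusions of Lemma 6.2 hold and, for all $k\le K$,
$$\|\theta_k-\hat\theta_{\tau_k}\|_{\Sigma_k}\le3\sqrt d,\qquad \|\theta_k-\theta^*\|_{\Sigma_k}\le5\sqrt\Gamma .$$

The policy (4.2) tolerates two kinds of error at once. One is small on the actions played, and the other is small in the $\Sigma$-norm.

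**Lemma 6.6** (Per-round regret). Let round $t$ be regular and played with $(\Sigma,\theta)$. For every decomposition $\theta^*-\theta=u+v$,
$$\mathbb E[\Delta_t\mid\mathcal G_t]\le\frac{d+1}\gamma+2\gamma q_t+\frac\gamma2\Big(\mathbb E_{x\sim p_t}\langle u,x\rangle^2+\frac{\|u\|_\Sigma^2}T\Big)+\frac{\|v\|^2_\Sigma}{2\gamma}.$$

*Proof of Theorem 5.1: regret.* Work on the events of (6.1) and Lemma 6.5.

In a fresh regular round of epoch $k$, take $u=\theta^*-\hat\theta_{\tau_k}$ and $v=\hat\theta_{\tau_k}-\theta_k$. Then $\|u\|^2_{\Sigma_k}\le4\Gamma$ and $\|v\|^2_{\Sigma_k}\le9d$.

In a stale regular round, take $u=0$. Then $\|v\|_\Sigma^2\le25\Gamma$, and there are at most $T/\iota$ such rounds.

Summing Lemma 6.6 and using $\Gamma\le d\iota$,
$$\sum_{t\text{ regular}}\mathbb E[\Delta_t\mid\mathcal G_t]\le\frac{(d+1)T}\gamma+20\gamma\Gamma+O(\gamma\Gamma)+\frac{9dT+25dT}{2\gamma}=O\big(\sqrt{dT\Gamma}\big).$$
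Since $0\le\Delta_t\le2L$, the exploratory rounds add at most $8Ld\Lambda\ell$. By Lemma D.2, with probability at least $1-e^{-\ell}$,
$$\mathrm{Regret}(T)\le2\sum_t\mathbb E[\Delta_t\mid\mathcal G_t]+2L\ell .$$
The failure probabilities sum to $12e^{-\ell}=\delta$. Undoing the scaling of Section 4 gives the stated bound. ∎

## 7 Conclusion and Future Work

We have shown that asynchronous agents in an adaptive environment can reach the centralized minimax regret, up to a constant, with $\tilde O(dM)$ messages and $O(dM\log T)$ switches. Some gaps remain. The switching bounds differ by a factor $\log d$, and we have not optimized the logarithmic factors in the message bound. For $M$ below order $d\log d$, our message lower bound covers only algorithms that change policy at downloads. It would also be useful to extend the probes to channels with delays.

## Appendix A. Further Discussions

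### A.1 Comparison with He et al. (2022)

This subsection is informal, ignores logarithms, and is not used in the proofs.

A batch of leverage $\alpha$ hides noise of norm about $\sqrt\alpha$, so an adaptive environment can bias the server by $M\sqrt\alpha$. This is the origin of the term $M\sqrt{2\alpha}$ in the confidence radius of He et al., and of their choice $\alpha=1/M^2$.

With probes, only a piece of length $h_J$ per agent goes unreported. At level $j$, an agent's increment has norm $\sqrt{\alpha2^{-j}}$. After about $d$ noisy models have been published, the law of its secret is tilted by about $\sqrt{d\alpha2^j}$. The product is $\alpha\sqrt d$ at every level. The total bias is therefore about $M\alpha\sqrt d$, which is affordable already at $\alpha\approx1/M$.

### A.2 Two alternative forms of Algorithm 1

**Proposition A.1.** Suppose the environment also observes all past messages and coins. Run Algorithm 1 with $J=0$ and $\alpha=\kappa\min\{1,d/M\}/M$. Then the regret and switching bounds of Theorem 5.1 still hold, and the communication complexity is $O((dM+M^2)\iota^5)$.

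*Proof.* The restriction on what the environment sees is used only for the secrets, and there are none when $J=0$. The proofs use $\alpha$ and $J$ only through (4.1) and $J\le2\iota$, which remain true. The message bound is $52\Gamma/\alpha$. ∎

**Proposition A.2.** If agents may communicate only after acting, Theorem 5.1 holds for a variant of Algorithm 1 with $4SL\,dM\Lambda$ added to the regret.

*Proof.* When the test in Line 4 fires, the agent first plays from its current policy and then synchronizes without the new sample. If it receives the model it already holds, it records the sample and continues with Lines 6–7, so the round has the same effect as in Algorithm 1. Otherwise it discards the round, setting $\bar x_t=0$ and $\bar r_t=w_t=q_t=0$.

Whether a round is discarded is determined before $x_t$ is drawn. All proofs therefore apply with sums restricted to the other rounds. Each discarded round delivers a new model, so there are at most $2dM\Lambda$ of them, and each has regret at most $2SL$. ∎

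## Appendix B. Missing Proofs in Section 6

### B.1 Proof of the covariance comparison (Lemma 6.1)

(i) We have $2^K\le\det\Sigma_K\le\det V_T\le e^{d\Lambda}$.

(ii) The first claim holds because $\Sigma_k$ is built from a subset of the first $\tau_k$ rounds. For the second, let $k=k(t)$ and consider the moment just before $x_t$ is drawn. The eigenvalues of $\Sigma_k^{-1/2}\Sigma^{\rm ser}\Sigma_k^{-1/2}$ are at least $1$ and have product below $2$, so $\Sigma^{\rm ser}\preceq2\Sigma_k$.

Every matrix held so far is $\preceq\Sigma_k$, so $\bar x_i\bar x_i^\top\preceq w_i\Sigma_k$ for all $i\le t$. The unsent rounds have total leverage at most $M\alpha\le1$, and $w_t\le1$. Hence $V_t\preceq4\Sigma_k$.

(iii) In a fresh round, (ii) gives
$$w_t\le4\|\bar x_t\|^2_{V_t^{-1}}=4\Big(1-\frac{\det V_{t-1}}{\det V_t}\Big)\le4\log\frac{\det V_t}{\det V_{t-1}}.$$
Now sum over $t$.

(iv) The test in Line 4 does not fire in a stale round. Applying this to the last stale round of a batch shows that the stale rounds of that batch have total charge below $\alpha$. After a stale round, the agent's next synchronization delivers a newer model. Each agent thus has at most $K$ batches containing stale rounds, and
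$$\sum_{t\text{ stale}}q_t\le MK\alpha\le2d\Lambda\kappa\le d/\iota.$$
The count of stale rounds follows from $q_t\ge d/T$.

(v) An exploratory round has $q_t\ge w_t>1/\ell>\alpha$. It cannot be stale, so (iii) applies. ∎

### B.2 Proof of the global concentration (Lemma 6.2)

By Lemma D.1, with probability at least $1-e^{-\ell}$, for all $t$,
$$\|\hat\theta_t-\theta^*\|_{V_t}\le\sqrt{d\Lambda+2\ell}+1\le2\sqrt\Gamma .$$

For the second claim, put $e_k=\hat\theta_{\tau_k}-\theta^*$, $z_t=\langle e_{k(t)},\bar x_t\rangle$ and $E=\sum_tz_t^2$. With sums over epoch $k$, put $A_k=\sum\bar x_t\bar x_t^\top$ and $u_k=\sum\bar\eta_t\bar x_t$. Write $W_k=V_{\tau_{k+1}}=V_{\tau_k}+A_k$.

*Step 1: a pathwise inequality.* Let $\mathcal L_t(\theta)=\|\theta\|_2^2+\sum_{i\le t}(\bar r_i-\langle\theta,\bar x_i\rangle)^2$, which is minimized at $\hat\theta_t$. The quadratic $\mathcal L_{\tau_{k+1}}$ has Hessian $2W_k$, and its gradient at $\hat\theta_{\tau_k}$ is $-2(u_k-A_ke_k)$. Evaluating it at $\hat\theta_{\tau_k}$ in two ways gives
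$$\min\mathcal L_{\tau_k}+\sum_{t\text{ in epoch }k}(\bar\eta_t-z_t)^2=\min\mathcal L_{\tau_{k+1}}+\|u_k-A_ke_k\|^2_{W_k^{-1}}.$$

By Lemma 6.1(ii), $W_k\preceq4V_{\tau_k}$, that is, $A_k\preceq\frac34W_k$. Hence $\|A_ke_k\|^2_{W_k^{-1}}\le\frac34\|e_k\|^2_{A_k}$, and
$$\|u_k-A_ke_k\|^2_{W_k^{-1}}\le7\|u_k\|^2_{W_k^{-1}}+\tfrac76\cdot\tfrac34\|e_k\|^2_{A_k}.$$
Sum over $k$, and use $\sum_k\|e_k\|^2_{A_k}=E$ and $\min\mathcal L_T\le\mathcal L_T(\theta^*)\le1+\sum_t\bar\eta_t^2$. This yields
$$\frac E8\le1+2\sum_t\bar\eta_tz_t+7\sum_k\|u_k\|^2_{W_k^{-1}}.\tag{B.1}$$

*Step 2: the noise terms.* Since $z_t$ is $\mathcal F_t$-measurable, $\exp(\frac1{16}\sum_t\bar\eta_tz_t-\frac1{512}E)$ has mean at most $1$. So $2\sum_t\bar\eta_tz_t\le E/16+32\ell$ with probability at least $1-e^{-\ell}$.

Next, let $u_{k,t}$ and $A_{k,t}$ be the parts of $u_k$ and $A_k$ accumulated by round $t$. Define $\Phi_0=1$ and
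$$\Phi_t=\prod_{k\le k(t)}\ \int\exp\Big(\langle y,u_{k,t}\rangle-\tfrac12\|y\|^2_{A_{k,t}}\Big)\,N(0,V_{\tau_k}^{-1})(dy).$$
Round $t$ changes only the factor with index $k(t)$, and that factor equals $1$ before its epoch begins. Both $k(t)$ and $V_{\tau_{k(t)}}$ are $\mathcal F_t$-measurable, so $\mathbb E[\Phi_t\mid\mathcal F_t]\le\Phi_{t-1}$.

Computing the Gaussian integrals, whose determinant factors telescope, gives
$$\Phi_T=(\det V_T)^{-1/2}\exp\Big(\tfrac12\sum_k\|u_k\|^2_{W_k^{-1}}\Big).$$
Thus $\sum_k\|u_k\|^2_{W_k^{-1}}\le d\Lambda+2\ell$ with probability at least $1-e^{-\ell}$. Substituting both bounds in (B.1) gives $E=O(\Gamma)$.

*Step 3: conditional means.* Let $X_t=z_t^2$ if round $t$ is regular and $\|e_{k(t)}\|_{V_{\tau_{k(t)}}}\le2\sqrt\Gamma$, and let $X_t=0$ otherwise. In a regular round, $\bar x_t=x_t$ and $\|x_t\|^2_{V^{-1}_{\tau_{k(t)}}}\le1/\ell$. Hence $X_t\le4\Gamma/\ell$.

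By Lemma D.2, $\sum_t\mathbb E[X_t\mid\mathcal G_t]\le2E+8\Gamma$ with probability at least $1-e^{-\ell}$. On the event of the first claim, the left side is the sum in the lemma. ∎

### B.3 Proof of the local concentration (Lemma 6.3)

Fix $a\in[T]$ and a level-$j$ interval $Q$. Condition on $\mathcal F_a$, which determines whether a batch starts in round $a$ and, if so, its matrix $\Sigma$. Let $y_t=f_t(Q)\bar x_t$ for the rounds of this batch and $y_t=0$ otherwise. Then $y_t$ is $\mathcal F_t$-measurable.

At all times, the matrix $A=\sum y_ty_t^\top$ satisfies
$$\operatorname{tr}(\Sigma^{-1}A)=\sum f_t(Q)^2w_t\le\sum f_t(Q)w_t\le h_j.$$
Therefore $h_j\Sigma+A\preceq2h_j\Sigma$ and $\log\big(\det(h_j\Sigma+A)/\det(h_j\Sigma)\big)\le1$.

Apply Lemma D.1 with $V=h_j\Sigma$. With probability at least $1-e^{-\iota}$, at all times,
$$\Big\|\sum\bar\eta_ty_t\Big\|^2_{\Sigma^{-1}}\le2h_j(1+2\iota)\le9\iota h_j.$$
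There are at most $T2^{J+1}\le2MT$ pairs $(a,Q)$, and a union bound finishes the proof. ∎

### B.4 Proof that the secrets stay nearly uniform (Lemma 6.4)

Assume $J\ge1$, since otherwise there is nothing to prove.

*Step 1: the law of the transcript.* Let $P_\chi$ be the law of $\Pi$ given the array $\chi$ of all secrets. Generate the transcript in time order. The synchronization times, publication times, batches and held models are functions of the transcript so far. So are $p_t$, $i_{m,j}$ and $\xi_{m,j}$. This is because a probe triggers nothing and enters the algorithm only through the vectors $Y_k$.

By Assumption 3.1, the conditional laws of $(m_t,D_t)$, $x_t$ and $r_t$ therefore do not involve $\chi$. The conditional law of $Y_k$ is $N(F_k(\chi),\sigma^2\mathbf I)$, where $F_k(\chi)=\Sigma_k^{-1/2}\sum_mU_m$. It follows that
$$\frac{dP_\chi}{dP_{\chi'}}=\prod_{k=1}^K\exp\Big(\frac{\|Y_k-F_k(\chi')\|_2^2-\|Y_k-F_k(\chi)\|_2^2}{2\sigma^2}\Big).$$

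*Step 2: changing one secret.* Suppose $\chi$ and $\chi'$ differ only in entry $(a,j)$. Then at most one term of one probe differs. Every held matrix is $\preceq\Sigma_k$, so $\|F_k(\chi)-F_k(\chi')\|_2\le2^{j-1}\cdot4\sqrt{\iota h_j}$. With $\beta_k=\|F_k(\chi)-F_k(\chi')\|_2^2/\sigma^2$, every transcript satisfies
$$\sum_{k\le K}\beta_k\le2d\iota\cdot4\iota^2\alpha2^j=\mu_j^2 .$$

Under $P_{\chi'}$, the $\lambda$-th power of the $k$-th factor in Step 1 has conditional mean $\exp(\lambda(\lambda-1)\beta_k/2)$. Dividing each such power by its conditional mean gives a product with mean one. Hence, for $\lambda\notin(0,1)$,
$$\mathbb E_{P_{\chi'}}\Big(\frac{dP_\chi}{dP_{\chi'}}\Big)^\lambda\le\exp\big(\lambda(\lambda-1)\mu_j^2/2\big).\tag{B.2}$$

*Step 3: the posterior.* Let $\psi_\chi$ be the density of $P_\chi$ with respect to the unconditional law of $\Pi$. Let $\chi'$ be a uniformly random array, and let $\chi$ be $\chi'$ with entry $(a,j)$ set to $i$. The average of $\psi_{\chi'}$ is $1$. By Bayes' rule, the average of $\psi_\chi$ is $\rho=\rho_{a,j,i}$.

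For $\lambda\notin(0,1)$, the map $(y,z)\mapsto y^\lambda z^{1-\lambda}$ is jointly convex on the positive quadrant. Jensen's inequality and (B.2) give $\mathbb E\rho^\lambda\le\exp(\lambda(\lambda-1)\mu_j^2/2)$.

By (4.1), $\mu_j^2\le8\iota^3\kappa=1/(50\iota)$. So $\lambda_0=\sqrt\iota/\mu_j\ge1$ and $\mathbb E\rho^{\pm\lambda_0}\le e^{\lambda_0^2\mu_j^2}=e^\iota$. By Markov's inequality, $|\log\rho|\le2\mu_j\sqrt\iota$ with probability at least $1-2e^{-\iota}$. Since $2\mu_j\sqrt\iota\le1$, this implies $|\rho-1|\le4\mu_j\sqrt\iota$. Finally, there are at most $T2^J\le MT$ triples $(a,j,i)$. ∎

### B.5 Proof of the accuracy of the published models (Lemma 6.5)

Let $\bar g_k=\mathbb E[g_k\mid\Pi]$. By Jensen's inequality, $\mathbb E\exp(\|\bar g_k\|_2^2/4)\le2^{d/2}$. So with probability at least $1-2d\Lambda e^{-\iota}$, for all $k\le2d\Lambda$,
$$\sigma^2\|\bar g_k\|_2^2\le(2d+4\iota)/\iota\le5d.\tag{B.3}$$
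We work on the intersection of this event with those of Lemmas 6.2–6.4. Its complement has probability at most $4e^{-\ell}+(4MT+2d\Lambda)e^{-\iota}\le10e^{-\ell}$.

The second inequality of the lemma follows from the first, by Lemma 6.2, $\Sigma_k\preceq V_{\tau_k}$ and $d\le\Gamma$. We prove the first by induction on $k$. It holds for $k=0$, since $\theta_0=\hat\theta_0=0$.

Let $k\ge1$, and evaluate all quantities at the moment model $k$ is published. Each agent $m$ holds a model with index $k_m<k$ and has $s_m<\alpha$. If its batch is nonempty, let $a_m$ be its first round. Empty batches contribute zero below. Write $Z_m=Z_m([0,s_m))$, and note that $\|\cdot\|_{\Sigma_k^{-1}}\le\|\cdot\|_{\Sigma_{k_m}^{-1}}$.

The normal equations for $\hat\theta_{\tau_k}$ can be written as
$$\Sigma_k\hat\theta_{\tau_k}=b^{\rm ser}+\sum_{t\text{ unsent}}\big(\bar r_t-\langle\hat\theta_{\tau_k},\bar x_t\rangle\big)\bar x_t.$$
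Subtracting them from $\Sigma_k\theta_k=b^{\rm ser}+\Sigma_k^{1/2}Y_k$ gives $\Sigma_k(\theta_k-\hat\theta_{\tau_k})=\mathcal A+\mathcal B+\mathcal C$, where
$$\mathcal A=\Sigma_k^{1/2}Y_k-\sum_{m,j}\xi_{m,j},\qquad \mathcal B=\sum_m\Big(\sum_j\xi_{m,j}-Z_m\Big),\qquad \mathcal C=\sum_{t\text{ unsent}}\langle\hat\theta_{\tau_k}-\theta_{k_{m_t}},\bar x_t\rangle\,\bar x_t .$$

*The sampling error $\mathcal A$.* The event $\{K\ge k\}$ and the quantities $Y_k,\Sigma_k,a_m,i_{m,j},\xi_{m,j}$ are functions of $\Pi$. Taking the conditional expectation of the definition of $Y_k$ given $\Pi$, we get, almost surely,
$$\Sigma_k^{1/2}Y_k=\sum_{m,j}\rho_{a_m,j,i_{m,j}}\,\xi_{m,j}+\sigma\Sigma_k^{1/2}\bar g_k.$$
By Lemma 6.4 and the norm bound on $\xi_{m,j}$,
$$|\rho_{a_m,j,i_{m,j}}-1|\,\|\xi_{m,j}\|_{\Sigma_k^{-1}}\le4\mu_j\sqrt\iota\cdot4\sqrt{\iota h_j}\le46\,\alpha\iota^{5/2}\sqrt d .$$
There are at most $2M\iota$ such terms. Together with (B.3), this gives
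$$\|\mathcal A\|_{\Sigma_k^{-1}}\le92\kappa\iota^{7/2}\sqrt d+\sqrt{5d}\le2.5\sqrt d.$$

*The truncation error $\mathcal B$.* Split each residual in (4.3) as $\bar\eta_t+\langle\theta^*-\theta_{k_m},\bar x_t\rangle$. For a level-$j$ interval $Q$, Lemma 6.3 and the induction hypothesis give
$$\|Z_m(Q)\|_{\Sigma_{k_m}^{-1}}\le3\sqrt{\iota h_j}+5\sqrt\Gamma\sum_tf_t(Q)w_t\le3\sqrt{\iota h_j}+5h_j\sqrt{d\iota}.\tag{B.4}$$
If $J\ge1$, then $dh_j\le M\alpha\le1/25$, so (B.4) is at most $4\sqrt{\iota h_j}$. Thus no scaling takes place, and $\xi_{m,j}=Z_m(Q_{m,j})$.

For every $J\ge0$, it follows that $Z_m-\sum_j\xi_{m,j}=Z_m(Q)$, where $Q$ is the level-$J$ interval containing $s_m$. By (B.4) and (4.1),
$$\|\mathcal B\|_{\Sigma_k^{-1}}\le3M\sqrt{\iota h_J}+5M\alpha\sqrt{d\iota}\le3\sqrt{2d\kappa\iota}+5\kappa\sqrt{d\iota}\le0.25\sqrt d.$$

*The centering error $\mathcal C$.* By Lemma 6.2 and the induction hypothesis, $\|\hat\theta_{\tau_k}-\theta_{k_m}\|_{\Sigma_{k_m}}\le7\sqrt\Gamma$. Hence
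$$\|\mathcal C\|_{\Sigma_k^{-1}}\le7\sqrt\Gamma\sum_{t\text{ unsent}}w_t\le7\kappa\sqrt{d\iota}\le0.25\sqrt d.$$

The three bounds sum to $3\sqrt d$, which completes the induction. ∎

### B.6 Proof of the per-round regret bound (Lemma 6.6)

Write $\mathbb E$ for expectation over $x\sim p_t$, and let $x^*$ be an optimal action. Put $\phi(x)=\langle\theta,x\rangle+\gamma\|x\|^2_{\Sigma^{-1}}$ and $H=\Sigma/T+\mathbb E[xx^\top]$.

The derivative of (4.2) at $p_t$ toward the point mass at $x^*$ is nonpositive. Therefore
$$\phi(x^*)+\frac{\|x^*\|^2_{H^{-1}}}\gamma\le\mathbb E\phi(x)+\frac{\mathbb E\|x\|^2_{H^{-1}}}\gamma\le\mathbb E\phi(x)+\frac d\gamma.$$
By the Cauchy–Schwarz and AM–GM inequalities,
$$\langle\theta^*,x^*\rangle\le\phi(x^*)+\frac{\|x^*\|^2_{H^{-1}}}\gamma+\frac\gamma4\|u\|_H^2+\frac{\|v\|_\Sigma^2}{4\gamma},$$
$$\mathbb E\phi(x)\le\mathbb E\langle\theta^*,x\rangle+\frac1\gamma+\frac\gamma4\|u\|^2_H+\frac{\|v\|^2_\Sigma}{4\gamma}+2\gamma\,\mathbb E\|x\|^2_{\Sigma^{-1}}.$$
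Combine the three inequalities, and use $\mathbb E\|x\|^2_{\Sigma^{-1}}\le q_t$, which holds in regular rounds. ∎

## Appendix C. Proof for Lower Bound

*Proof of Theorem 5.3.* Let $d'=d-1$ and $B=\lfloor\log T/(8\log\nu)\rfloor$. Then $B\ge\log T/(16\log\nu)$ and $B\le\nu^B\le T^{1/8}$. Let $\mathbf e_0,\dots,\mathbf e_{d'}$ be the standard basis. For signs $\omega\in\{\pm1\}^{d'\times B}$ and a gap $\epsilon>0$, define
$$\theta^*=\frac1{\sqrt d}\Big(\mathbf e_0+\sum_{i,b}\omega_{i,b}\nu^{-b}\mathbf e_i\Big),\qquad v_{i,b}=\epsilon\sqrt d\,\nu^b\Big(\mathbf e_i-\mathbf e_0\sum_{b'<b}\omega_{i,b'}\nu^{-b'}\Big).$$
Then $\|\theta^*\|_2\le1$ and $\|v_{i,b}\|_2\le\epsilon\sqrt{2d}\,T^{1/8}$. Moreover,
$$\langle v_{i,b},\theta^*\rangle=\epsilon\sum_{b'\ge b}\omega_{i,b'}\nu^{b-b'}$$
has sign $\omega_{i,b}$ and absolute value at least $\epsilon/2$.

Flipping $\omega_{i,b}$ has two effects that we use.

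- For $i'\ne i$, the vectors $v_{i',b'}$ and their mean rewards are unchanged.
- For $b'\le b$, the vector $v_{i,b'}$ is unchanged and its mean reward moves by $2\epsilon\nu^{b'-b}$.

The noise is standard Gaussian, and $\omega$ is uniformly random. Rounds left over at the end have $D_t=\{0\}$.

*Part (b).* Let $n=M\lfloor T/(Md'B)\rfloor\ge T/(2d'B)$ and $\epsilon=\sqrt{\nu/n}/10$. There is one stage of $n$ rounds for each pair $(i,b)$, in order of nondecreasing $b$. In this stage the decision set is $\{\pm v_{i,b}\}$, and each agent plays $n/M$ rounds in a fixed order. The actions have norm at most $d\sqrt\nu\,T^{-5/16}\le1$, and the wrong action has regret at least $\epsilon$.

Fix a stage $(i,b)$, an agent, and all signs except $\omega_{i,b}$. Let $\mathbb P_+$ and $\mathbb P_-$ be the two resulting laws. By the chain rule, the KL divergence between them, restricted to everything before the stage, is at most
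$$\sum_{b'<b}2n\epsilon^2\nu^{2(b'-b)}\le\frac{2n\epsilon^2}{\nu^2-1}\le\frac1{50}.$$

*Switching.* Let $G$ be the event that the policy held by the agent at the start of the stage plays $+v_{i,b}$ with probability at least $1/2$. By Pinsker's inequality, $\mathbb P_-(G)+\mathbb P_+(G^c)\ge4/5$. Consider $G$ under $\mathbb P_-$, or $G^c$ under $\mathbb P_+$. In either case the agent switches during the stage, or the conditional expected regrets of its rounds in the stage sum to at least $n\epsilon/(2M)$.

*Communication.* Suppose $M\ge\nu$. Let $G$ be the event that the agent does not contact the server during the stage and plays $+v_{i,b}$ in at least half of its rounds. This event is determined by the past before the stage, the agent's coins, and its own rewards up to its first contact. These rewards add at most $2\epsilon^2n/M\le1/50$ to the divergence, so again $\mathbb P_-(G)+\mathbb P_+(G^c)\ge4/5$. On $G$ under $\mathbb P_-$, and on $G^c$ under $\mathbb P_+$, the agent communicates or has regret at least $n\epsilon/(2M)$ in the stage.

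In both cases, averaging over $\omega$ and summing over stages and agents gives
$$\mathbb E[\text{cost}]+\frac{2M}{n\epsilon}\,\mathbb E[\mathrm{Regret}(T)]\ge\frac25Md'B.$$
So either $\mathbb E[\text{cost}]\ge Md'B/5$, or
$$\mathbb E[\mathrm{Regret}(T)]\ge\frac{d'Bn\epsilon}{10}\ge\frac1{100}\sqrt{\frac{\nu d'BT}2}.$$
For small enough $c$, the hypothesis excludes the second alternative. This proves (b).

*Part (a).* Use the construction with $\nu=3$. Take $B$ stages of $n=\lfloor T/B\rfloor$ rounds, and let $\epsilon=1/(10\sqrt n)$. In stage $b$ the decision set is
$$\Big\{\sum_i\varsigma_iv_{i,b}:\varsigma\in\{\pm1\}^{d'}\Big\}.$$
Its elements have norm at most $d^{3/2}T^{-5/16}\le1$. The regret of a round is at least $\epsilon$ times the number of indices $i$ with $\varsigma_i\ne\omega_{i,b}$.

Flipping $\omega_{i,b}$ changes the law of the first $b$ stages by a KL divergence of at most $2n\epsilon^2\cdot9/8\le1/25$. By Pinsker's inequality, in each round of stage $b$, each sign $\varsigma_i$ is wrong with probability at least $2/5$. The expected regret is therefore at least $\frac25d'Bn\epsilon=\Omega(d\sqrt{T\log T})$. ∎

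## Appendix D. Auxiliary Lemmas

**Lemma D.1** (Theorem 1 of Abbasi-Yadkori et al., 2011). Let $(\mathcal F_t)$ be a filtration and let $V\succ0$ be fixed. Let $y_t\in\mathbb R^d$ be $\mathcal F_t$-measurable. Let $\eta_t$ be $\mathcal F_{t+1}$-measurable and $1$-sub-Gaussian given $\mathcal F_t$. Put $A_t=\sum_{i\le t}y_iy_i^\top$. For any $a>0$, with probability at least $1-e^{-a}$, for all $t$,
$$\Big\|\sum_{i\le t}\eta_iy_i\Big\|^2_{(V+A_t)^{-1}}\le\log\frac{\det(V+A_t)}{\det V}+2a.$$

**Lemma D.2.** Let $X_t\in[0,b]$ be $\mathcal G_{t+1}$-measurable for $t\in[T]$, and let $\bar X_t=\mathbb E[X_t\mid\mathcal G_t]$. Each of the following holds with probability at least $1-e^{-\ell}$:
$$\sum_t\bar X_t\le2\sum_tX_t+2b\ell,\qquad \sum_tX_t\le2\sum_t\bar X_t+b\ell.$$

*Proof.* For $y\in[0,1]$, we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Hence $\exp(\sum_t(\bar X_t/2-X_t)/b)$ and $\exp(\sum_t(X_t-2\bar X_t)/b)$ have mean at most $1$. Apply Markov's inequality. ∎
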